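# SPURIOUS LOCAL SOLUTIONS IN THE FINITE ELEMENT DISCRETIZATION OF OPTIMAL CONTROL OF THE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal control of an obstacle problem on a convex polyhedron in three dimensions is discretized by linear finite elements. We ask whether limits of discrete local solutions are stationary. Let the obstacle be smooth, negative on the boundary and not subharmonic, and let the meshes arise by uniform refinement. Then, for a nonempty open set of smooth desired states, every sufficiently fine discrete problem has at least $\exp(c/h)$ strict local solutions that converge to a control with a direction of first-order descent. If instead the obstacle is strictly subharmonic and the off-diagonal stiffness entries are nonpositive, bounded sequences of discrete local solutions converge to the optimal control.

## 1 Introduction

This paper compares the local solutions of

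$$\left.\begin{aligned}\min\quad&J(y,u):=\tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\nu2\|u\|^2_{L^2(\Omega)}\\ \text{s.t.}\quad&y\in K,\quad\int_\Omega\nabla y\cdot\nabla(v-y)\,dx\ge\int_\Omega u(v-y)\,dx\quad\forall\,v\in K,\end{aligned}\right\}\tag{P}$$

where $K=\{y\in H_0^1(\Omega):y\ge\psi\}$, with those of its finite element discretization $(\mathrm P_h)$.

Meyer and Thoma [2013] proved that every local solution of (P) with quadratic growth is a limit of local solutions of $(\mathrm P_h)$, and they estimated the error. They also showed that discrete local solutions satisfy a finite dimensional version of the strong stationarity system of Mignot and Puel [1984]. In a computation, however, one obtains some discrete local solution without knowing a continuous one. This suggests the converse question: *if local solutions of $(\mathrm P_h)$ converge as $h\to0$, is their limit at least stationary for* (P)?

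The closest result we know is that of Gaevskaya et al. [2014]. There, discrete C-stationary points are shown to accumulate at almost C-stationary points, a property that does not exclude descent directions. Ahmad Ali et al. [2020] give a condition that certifies global optimality, and Antil et al. [2023] prove error estimates for a discontinuous Galerkin method. These results leave open whether discrete local optimality yields more in the limit. In statistical learning, Wang et al. [2026] recently found local minimizers of nonsmooth empirical risks that accumulate at saddle points of the population risk. Those limits are still stationary.

We show that in three dimensions the answer is negative on an open set of data (Theorem 6.1). Take any convex polyhedron, any $\nu>0$, any uniformly refined family of meshes, and any smooth obstacle that is negative on the boundary and not subharmonic. Then there is a nonempty open set of smooth desired states for which *every* sufficiently fine discrete problem has at least $\exp(c/h)$ spurious local solutions. They satisfy strict complementarity and local quadratic growth with constant $\nu/2$. Nevertheless they converge to a control whose objective value decreases to first order when a positive constant is added to it. The hypothesis on the obstacle cannot be dropped. For strictly subharmonic obstacles and nonpositive off-diagonal stiffness entries, bounded sequences of discrete local solutions have the correct limit (Proposition 7.1).

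The mechanism is that a single node has capacity of order $h$. Hence about $1/h$ isolated active nodes can hold the state down on a surface from which the objective would lift it. This is the "strange term" of Cioranescu and Murat [1997], whose relevance for the obstacle problem is known from Harder and Wachsmuth [2018] and Rauls and Wachsmuth [2020]. The new difficulty is that neither the data nor the mesh may be adjusted. Each of the $1/h$ coupled contact conditions must hold with a tolerance of order $h^2$, while moving one active node to a neighbour changes all of them by that order. We first solve the conditions with freely placed points. We then round these points to the mesh, borrowing noise shaping (Daubechies and DeVore [2003]) and dithering (Widrow and Kollár [2008]) from quantization theory.

Sections 2 and 3 contain the assumptions and the discrete problem. The non-stationary limit is constructed in Section 4 and the discrete active sets in Section 5. Section 6 proves the main theorem, and Section 7 treats subharmonic obstacles. Two appendices supply estimates for the discrete Green's function and for lattice sums.

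## 2 Preliminaries

**2.1. Notation and assumptions.** We write $a(y,v)=\int_\Omega\nabla y\cdot\nabla v\,dx$ and $g=-\Delta\psi$. The letter $i$ always denotes the imaginary unit. Points of $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ are written $\theta=(\theta',\theta'')$, and $|\theta|$ is their distance from $0$.

**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^3$ is a bounded convex polyhedron with boundary $\Gamma$. Moreover $\nu>0$, $y_d\in L^2(\Omega)$, $\psi\in C^\infty(\bar\Omega)$, and $\psi<0$ on $\Gamma$.*

Rescaling $x$ by $\nu^{-1/4}$ and $u$ by $\nu^{1/2}$ reduces everything to $\nu=1$, which we assume in all proofs.

The construction uses parameters that are fixed in the order

$$\delta,\ \varepsilon\ \text{ small};\qquad Q,\ A\ \text{ large};\qquad\varsigma\ \text{ small};\qquad\beta\ \text{ large};\qquad\kappa\ \text{ small}.\tag{2.1}$$

After them we choose a small open set $\mathcal O$ of desired states. Finally $h$ is taken small, depending on $y_d\in\mathcal O$. We use three kinds of positive constants:

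- $c_0,C_0$ are independent of all parameters in (2.1), of $y_d$ and of $h$;
- $C$ may depend on $\delta,\dots,\beta$, but not on $\kappa$, $y_d$ or $h$;
- $c$ and the symbols $O(\cdot)$, $o(\cdot)$ may depend on all parameters and on $y_d$, but not on $h$.

**2.2. Known results.** Let $S$ be the solution operator of the obstacle problem and $f(u)=J(S(u),u)$. For $u\in L^2(\Omega)$, the state $y=S(u)$ lies in $H^2(\Omega)$. The slack $\xi=-\Delta y-u\ge0$ equals $g-u$ a.e. on $\{y=\psi\}$ and vanishes elsewhere; see [Christof and Wachsmuth, 2019, Theorem 2.2].

We need the bounded differences inequality and Dudley's entropy bound in the following form; see Boucheron et al. [2013].

**Lemma 2.2.** *Let $\Xi$ be a centered function of finitely many independent random variables. Let $c_j$ be its maximal change when only the $j$-th variable changes, and put $[\Xi]=(\sum c_j^2)^{1/2}$. Then*
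$$\mathbb P(|\Xi|>t)\le2\exp(-2t^2/[\Xi]^2).$$
*Suppose such functions $\Xi(x)$, with $x$ in a fixed bounded subset of $\mathbb R^3$, satisfy $[\Xi(x)]\le s$ and $[\Xi(x)-\Xi(x')]\le s|x-x'|$. Then $\mathbb E\sup_x|\Xi(x)|\le C_0s$.*

## 3 Discretization

Let $\{\mathcal T_h\}$ be shape regular, quasi-uniform tetrahedral meshes with mesh size comparable to $h$. Let $V_h^0\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, with nodal basis $\varphi_x$. We identify its elements with their nodal vectors. Denote by $S_h(u)$ the solution of the variational inequality over $\{v_h\in V_h^0:v_h\ge\psi\text{ at all nodes}\}$. The discrete problem is

$$\min_{u\in L^2(\Omega)}f_h(u):=J(S_h(u),u).\tag{$\mathrm P_h$}$$

Let $\mathcal A$ and $\mathcal M$ be the stiffness and mass matrices, and let $b_d=(\int y_d\varphi_x)_x$. By [Meyer and Thoma, 2013, Theorem 4.1], a local solution $u_h$ belongs to $V_h^0$. Together with $y_h=S_h(u_h)$ and nodal vectors $\xi,\mu$, it satisfies

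$$\begin{gathered}\mathcal Ay_h=\mathcal Mu_h+\xi,\qquad\mathcal Au_h+\mathcal My_h=b_d-\mu,\\ y_h\ge\psi,\quad\xi\ge0,\quad\xi(y_h-\psi)=\mu(y_h-\psi)=\xi u_h=0\quad\text{at every interior node},\\ \mu\le0,\quad u_h\le0\quad\text{at nodes with }y_h-\psi=\xi=0.\end{gathered}\tag{3.1}$$

The next assumption is in force until the end of Section 6.

**Assumption 3.1.** *There is a ball $B\subset\subset\Omega$ in which $g>0$ and in which $\mathcal T_h$ coincides with $x_0+h\mathcal T$. Here $\mathcal T$ is a triangulation of $\mathbb R^3$ whose vertices form a lattice $\mathbb L$, and $\mathcal T$ is invariant under translation by $\mathbb L$.*

We normalize $x_0=0$ and let $\mathbb L$ have covolume one. Uniform (Freudenthal) refinement produces such meshes inside every coarse tetrahedron; see Bey [2000]. For uniformly refined meshes, Assumption 3.1 therefore says only that $\psi$ is not subharmonic.

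With $\mathcal L=\mathcal A+i\mathcal M$, the two equations in (3.1) become a single complex one.

**Lemma 3.2.** *Let $X_1,\dots,X_N$ be distinct interior nodes and $\xi_j,\mu_j\in\mathbb R$. Define $y_h,u_h\in V_h^0$ by*

$$\mathcal L(y_h+iu_h)=ib_d+\sum_j(\xi_j-i\mu_j)\delta_{X_j}.\tag{3.2}$$

*Suppose that $y_h(X_j)=\psi(X_j)$, $u_h(X_j)=0$ and $\xi_j>0$ for all $j$, and that $y_h>\psi$ at all other nodes. Then $y_h=S_h(u_h)$, and $f_h(u)\ge f_h(u_h)+\frac12\|u-u_h\|_{L^2}^2$ for $u$ near $u_h$.*

*Proof.* The real part of (3.2) gives $y_h=S_h(u_h)$ with strict complementarity. For small $v$ we thus have $S_h(u_h+v)=y_h+y'$. Here $y'$ vanishes at the $X_j$, and $a(y',\phi)=(v,\phi)$ for all $\phi\in V_h^0$ that vanish there. Testing the imaginary part of (3.2) with $y'$ yields $(y_h-y_d,y')=-a(u_h,y')=-(v,u_h)$. Hence $f_h(u_h+v)-f_h(u_h)=\frac12\|y'\|_{L^2}^2+\frac12\|v\|_{L^2}^2$. □

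Define real functions $P_h,H_h,W_h,U_h$ by

$$G_h=P_h+iH_h:=\mathcal L^{-1},\qquad W_h+iU_h:=i\mathcal L^{-1}b_d-\psi.$$

At the nodes, (3.2) then reads

$$\begin{aligned}y_h-\psi&=W_h+\sum_l\big(H_h(\cdot,X_l)\mu_l+P_h(\cdot,X_l)\xi_l\big),\\ u_h&=U_h+\sum_l\big(H_h(\cdot,X_l)\xi_l-P_h(\cdot,X_l)\mu_l\big).\end{aligned}\tag{3.3}$$

The continuous counterparts are the Dirichlet Green's function $G=P+iH$ of $-\Delta+i$ and the function $W+iU=i(-\Delta+i)^{-1}y_d-\psi$. We have $G(x,x')=E(x-x')+R(x,x')$, where $R$ is smooth and

$$E(x)=\frac{\cosh(\sqrt i\,|x|)}{4\pi|x|},\qquad\operatorname{Im}E(x)=\frac{|x|}{8\pi}\big(1+O(|x|^4)\big).$$

Fix a ball $B'\subset\subset B$. The following lemma is proved in Appendix A.

**Lemma 3.3.** *Let $y_d$ be smooth. The nodal functions $W_h,U_h,G_h$ have smooth extensions to arguments in $\bar B'$ with the following properties.*

*(i) $G_h(x,x')=F_h(x-x')+R_h(x,x')$, and $(W_h,U_h,R_h)\to(W,U,R)$ in $C^\infty$.*

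*(ii) $F_h$ is even, $\gamma_h:=h\operatorname{Re}F_h(0)\to\gamma>0$, and $\operatorname{Im}F_h(0)=O(h)$.*

*(iii) With $D_h=F_h-E$, for every multi-index $\alpha$,*

$$\begin{aligned}|\partial^\alpha F_h|&\le C_0(|x|+h)^{-1-|\alpha|},&|\partial^\alpha\operatorname{Im}F_h|&\le C_0(|x|+h)^{1-|\alpha|},\\ |\partial^\alpha D_h|&\le C_0h^2|x|^{-3-|\alpha|},&|\partial^\alpha\operatorname{Im}D_h|&\le C_0h^2|x|^{-1-|\alpha|}.\end{aligned}$$

*(iv) $\operatorname{Im}(F_h(x)-F_h(0))\ge c_0|x|$ for all $x\in h\mathbb L$ with $|x|\le c_0$.*

## 4 A non-stationary point of the continuous problem

Fix a torus of revolution $\Sigma_0\subset B'$ whose axis is orthogonal to no nonzero vector of the dual lattice $\mathbb L^*$. Almost every axis has this property. Let $\Phi_0:\mathbb T^2\to\Sigma_0$ be the usual parametrization, with $\theta'$ describing the rotation about the axis, and let $n$ be the unit normal.

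In a tube $\mathcal N\subset\subset B'$ we use the coordinates $x=\Phi_0(\theta)+sn(\theta)$. For a small function $\zeta$, put $\Phi_\zeta=\Phi_0+\zeta n$ and $\Sigma_\zeta=\Phi_\zeta(\mathbb T^2)$. We set $g_0=g\circ\Phi_0$ and

$$\mathcal X_k=C^{k+2,1/2}(\mathbb T^2)\times C^{k,1/2}(\mathbb T^2),\qquad1\le k\le k_*.$$

The absolute constant $k_*$ is chosen large enough to cover the finitely many losses of derivatives in Section 5.

**Lemma 4.1.** *Let $Z=\int E(\cdot-\Phi_\zeta(\theta))\sigma(\theta)\,d\theta$. For small $\zeta$, the functions $Z\circ\Phi_\zeta\in C^{k+1,1/2}$ and $(\operatorname{Im}Z,\nabla\operatorname{Im}Z)\circ\Phi_\zeta\in C^{k+2,1/2}$ depend smoothly on $(\zeta,\sigma)\in\mathcal X_k$.*

*Proof.* Pull back by $(\theta,s)\mapsto(\theta,s+\chi(s)\zeta(\theta))$, where $\chi$ is a cutoff. The equation for $Z$ becomes a transmission problem in $B'$ with fixed interface $\Sigma_0$. Its coefficients depend smoothly on $\zeta$ in $C^{k+1,1/2}$, its conormal jump is given by $\sigma$, and its boundary values depend smoothly on $(\zeta,\sigma)$. By Schauder theory (Agmon et al. [1964]), the solution is piecewise $C^{k+1,1/2}$ with smooth dependence.

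Next, $\Delta\operatorname{Im}Z=\operatorname{Re}Z$ and $\Delta\nabla\operatorname{Im}Z=\nabla\operatorname{Re}Z$. These equations contain no jump terms, because $Z$ is continuous. Their pulled-back right hand sides are piecewise $C^{k,1/2}$, so the same argument gives the second assertion. □

We now define a reference desired state. The function $V=\int H(\cdot,\Phi_0(\theta))g_0(\theta)\,d\theta$ is continuous on $\bar\Omega$ and vanishes on $\Gamma$. It is $C^2$ in $\mathcal N$ and smooth up to $\Sigma_0$ from both sides. Let $V_2$ be its second-order Taylor polynomial in $s$ at $s=0$. Near $\Sigma_0$ put

$$W^\circ=\Big(\frac\kappa2s^2-\frac\beta6s^3\Big)g_0-\kappa\varsigma V_2,\qquad w^\circ:=W^\circ+\kappa\varsigma V=\frac\kappa2g_0s^2+O(|s|^3).$$

By a partition of unity, we join $W^\circ$ to $-\psi$ near $\Gamma$ and to a large constant in between, so that $w^\circ>0$ on $\bar\Omega\setminus\Sigma_0$. Then $y^\circ=W^\circ+\psi\in C_c^\infty(\Omega)$, and we set

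$$y_d^\circ=y^\circ+\Delta^2y^\circ.$$

For this desired state, $W=W^\circ$ and $U=U^\circ:=g-\Delta W^\circ$. On $\Sigma_0$ we have

$$|D^2W^\circ|\le C\kappa,\quad|\nabla U^\circ|+|D^2U^\circ|\le C,\quad|\partial_sU^\circ-\beta g_0|\le C_0,\quad g-\Delta w^\circ=(1-\kappa)g_0.\tag{4.1}$$

The contact along a torus persists under perturbation.

**Lemma 4.2.** *For $(\tilde W,\tilde R)$ near $(W^\circ,R)$ in $C^{k+6}(\bar{\mathcal N})\times C^{k+6}(\bar{\mathcal N}^2)$, there is a locally unique pair $(\zeta,\sigma)\in\mathcal X_k$ near $(0,\kappa\varsigma g_0)$ such that*

$$\tilde w=\tilde W+\operatorname{Im}\int\big(E(\cdot-\Phi_\zeta)+\tilde R(\cdot,\Phi_\zeta)\big)\sigma\,d\theta$$

*vanishes on $\Sigma_\zeta$ together with its gradient. This pair is a $C^1$ function of $(\tilde W,\tilde R)$. Moreover, $\tilde w\ge c\operatorname{dist}(\cdot,\Sigma_\zeta)^2$ in a fixed thinner tube $\mathcal N'$.*

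*Proof.* Consider the equations

$$\operatorname{div}_\theta\big((\partial_\theta\tilde w)\circ\Phi_\zeta\big)-\tilde w\circ\Phi_\zeta=0,\qquad(\partial_s\tilde w)\circ\Phi_\zeta=0.$$

If the second holds, the first says $(\Delta_\theta-1)(\tilde w\circ\Phi_\zeta)=0$. They are thus equivalent to the required conditions.

By Lemma 4.1, the left hand sides define a $C^1$ map into $C^{k+1,1/2}\times C^{k+2,1/2}$. In the variables $(\dot\sigma,\kappa\dot\zeta)$, its derivative at the reference point is

$$\begin{pmatrix}(\Delta_\theta-1)\mathcal H&\varsigma B_1\\ B_2&g_0+\varsigma B_3\end{pmatrix}.\tag{4.2}$$

Here $B_1,B_2,B_3$ are bounded operators that do not depend on the parameters, and $\mathcal H$ has the kernel $H(\Phi_0(\cdot),\Phi_0(\cdot))$.

The leading singularity of $H$ is $|x-x'|/8\pi$, so $\mathcal H$ is a self-adjoint elliptic pseudodifferential operator of order $-3$. It is injective, because $H$ is the kernel of the negative definite operator $-(\Delta^2+1)^{-1}$. Hence $\mathcal H:C^{k,1/2}\to C^{k+3,1/2}$ is an isomorphism; see [Taylor, 2011, Chapter 13]. For small $\varsigma$, (4.2) is therefore invertible for all $k\le k_*$, and the implicit function theorem applies.

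Finally, $D^2\tilde w$ involves only weakly singular integrals, so it is uniformly close to $D^2w^\circ$. Thus $\partial_s^2\tilde w\ge c$ in a fixed tube. □

From now on, $\mathcal O$ is a sufficiently small neighbourhood of $y_d^\circ$ in $C^\infty(\bar\Omega)$. For $y_d\in\mathcal O$, apply Lemma 4.2 to $(W,R)$. Let $\Sigma$ be the resulting torus and let $\bar\mu>0$ be the image of $\sigma\,d\theta$ on it. Define

$$\bar y+i\bar u=i(-\Delta+i)^{-1}(y_d-\bar\mu).\tag{4.3}$$

**Corollary 4.3.** *We have $\bar y=S(\bar u)$ and $\{\bar y=\psi\}=\Sigma$. For every nonzero $v\ge0$ in $L^2(\Omega)$,*

$$f'(\bar u;v)=-\int_\Sigma(-\Delta)^{-1}v\,d\bar\mu<0.$$

*Proof.* The function $\bar y-\psi$ is positive in $\mathcal N'\setminus\Sigma$ by Lemma 4.2. It is positive outside $\mathcal N'$ because it is uniformly close to $w^\circ$. By (4.3), $-\Delta\bar y=\bar u$ and $-\Delta\bar u=y_d-\bar y-\bar\mu$. Hence $S(\bar u+tv)=\bar y+t(-\Delta)^{-1}v$ for $t\ge0$. Testing the equation for $\bar u$ with $(-\Delta)^{-1}v>0$ gives the formula. □

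## 5 Construction of the discrete active sets

**5.1. Freely placed points.** Put $\lambda=\gamma\kappa\varsigma/(1-\kappa)$ and $b=\lfloor(\lambda/(Ah))^{1/2}\rfloor$. For a *real* number $N$ with $|Nh-\lambda|\le\lambda/2$, let

$$m=\sqrt N,\qquad\theta_j=\frac jN(b,1)\quad(j\in\mathbb Z),\qquad\Lambda_N=\mathbb Z\theta_1+\mathbb Z(1,0).$$

Note that $Nh\le C\kappa$ and $\kappa/N\le Ch$.

The lattice $\Lambda_N$ has covolume $1/N$ and consists of rows parallel to $\theta_1$. Up to absolute factors, the spacing within a row is $|\theta_1|\asymp(AN)^{-1/2}$ and the distance between rows is $A|\theta_1|$. If $N$ is an integer, then $\mathbb Z^2\subset\Lambda_N$. In that case the points $\theta_j$, $j\in\mathbb Z/N\mathbb Z$, lie on a single closed helix in $\mathbb T^2$.

Let $\chi$ be an even cutoff that equals one near $0$ and is supported in $|\eta|<1/4$. For functions on $\mathbb T^2\setminus\{0\}$ we set

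$$\mathcal Q_N\phi=\frac1N\sum_{\eta\in\Lambda_N\setminus\{0\}}(\chi\phi)(\eta)+\int_{\mathbb T^2}(1-\chi)\phi.$$

We say that $\phi$ has *order $p$*, with constant $\|\phi\|$, if $|\partial^\alpha\phi(\eta)|\le\|\phi\|\,|\eta|^{p-|\alpha|}$ for $|\alpha|\le6$. The next two lemmas are proved in Appendix B.

**Lemma 5.1.** *If $\phi$ has order $p\in\{-1,0,1,2\}$, then*

$$\Big|\mathcal Q_N\phi-\int\phi\Big|\le C\|\phi\|m^{-2-p},\qquad|\partial_N\mathcal Q_N\phi|\le C\|\phi\|m^{-3-p}.$$

*Let $N$ be an integer. For $p\ge0$, the first bound also holds for every shifted rule $\frac1N\sum_j\phi(\theta_j-\theta)$. On $C^6(\mathbb T^2)$ these rules have error $O(h^3)$. In particular, $\mathcal Q_N\phi=\frac1N\sum_{j\ne0}\phi(\theta_j)+O(h^3)$ for $\phi$ of any order.*

Let $\tau(\theta)$ be the unit vector in the direction of $\partial_{\theta'}\Phi_0(\theta)$.

**Lemma 5.2.** *Given $\varepsilon$, there are $Q\ge1$ and a smooth matrix function $\mathsf C$ on $\mathbb T^2$ with the following property. For every $\theta$, every translate of $\mathbb L$ carries a random vector $\mathsf a$ with*

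$$|\mathsf a|\le Q,\qquad|\mathsf a\cdot\tau(\theta)|\le\varepsilon,\qquad\mathbb E\mathsf a=0,\qquad\mathbb E\mathsf a\mathsf a^T=\mathsf C(\theta),$$

*which takes no value with probability above $1/2$.*

We choose $A$ so large that $Q/A^2\le\varepsilon$. Let $\partial$ be the forward difference in $j\in\mathbb Z/N\mathbb Z$. In Section 5.2, points $Y_j$ will be displaced by $hz_j$, where $z=\partial^3\mathsf a$ and the $\mathsf a_j$ are independent vectors from Lemma 5.2 with $\theta=\theta_j$. For weights $\omega$, this displacement produces the second-order term

$$\Pi_j(\omega)=\frac{h^2}2\sum_{l\ne j}\omega_l\operatorname{Re}D^2F_h(Y_j-Y_l)[z_j-z_l]^2.$$

Its mean is too large to be ignored. However, it depends on the laws of the $\mathsf a_j$ only through $\mathsf C$, so it can be compensated in advance.

**Proposition 5.3.** *For $y_d\in\mathcal O$ and small $h$, there are an integer $N$ with $|Nh-\lambda|\le\lambda/2$, an embedding $\Phi$ and a function $q$ as follows. The pair $(\Phi,q/(Nh))$ is arbitrarily close to $(\Phi_0,(1-\kappa)g_0/\gamma)$ in $C^{10}$ if $\mathcal O$ and $h$ are small. With*

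$$Y_j=\Phi(\theta_j),\qquad\mu_j^0=\frac{q(\theta_j)}N,\qquad v=W_h+\sum_lH_h(\cdot,Y_l)\mu_l^0,\qquad v_j=v-\mu_j^0\operatorname{Im}F_h(\cdot-Y_j),$$

*we have:*

*(i) $\sum_jY_j\in h\mathbb L$, and $\sum_j\mu_j^0\delta_{Y_j}\to\bar\mu$ weakly as measures when $h\to0$;*

*(ii) $v(Y_j)=-\delta h^2+O(h^3)$, $\ |\nabla v(Y_j)|\le C_0\varepsilon h/Q$, and $D^2v_j(Y_j)\ge-O(h^{1/2})$;*

*(iii) $U_h(Y_j)-\sum_lP_h(Y_j,Y_l)\mu_l^0=\mathbb E\,\Pi_j(\mu^0)+O(h^3)$;*

*(iv) $v(x)\ge ch^{1/2}\min_j|x-Y_j|^2-O(h^2)$ for $x\in\mathcal N'$.*

*Proof. Step (1): A family of configurations.* Let $e=(e_1,e_2)$ be a pair of small functions on $\mathbb T^2$, and let $t\in\mathbb R^4$ with $|t|\le h$. Put $\ell=(1,\Phi_0)$ and $\vartheta=g_0\,t\cdot\ell$. Apply Lemma 4.2 with

$$\tilde W=W_h+e_1(\theta)-\vartheta(\theta)s,\qquad\tilde R=R_h.$$

With the resulting pair $(\zeta,\sigma)$, define

$$w+iu=W_h+iU_h-i\int\big(E(\cdot-\Phi_\zeta)+R_h(\cdot,\Phi_\zeta)\big)\sigma\,d\theta,\qquad\varrho=\frac{\gamma_h\sigma}{u\circ\Phi_\zeta-e_2}.$$

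Then $w=\tilde w+\vartheta s-e_1$. By (4.1), $\varrho$ is close to the constant $\lambda$.

Let $T$ be the triangular rearrangement of Knothe [1957], that is, the diffeomorphism of $\mathbb T^2$ with

$$T^{-1}(\theta)=\left(\frac{\int_0^{\theta'}\varrho(r,\theta'')\,dr}{\int_0^1\varrho(r,\theta'')\,dr},\ \frac{\int_0^{\theta''}\!\int_0^1\varrho(r,r')\,dr\,dr'}{\int\varrho}\right).$$

Set $\Phi=\Phi_\zeta\circ T$ and $q=(\sigma\circ T)\det DT$. Since $\det DT^{-1}=\varrho/\int\varrho$,

$$\frac qN=\frac h{\gamma_h}\,(u\circ\Phi-e_2\circ T)\qquad\text{whenever }\int\varrho=Nh.\tag{5.1}$$

*Step (2): Choice of $e$.* Abbreviate $d(\theta,\eta)=\Phi(\theta)-\Phi(\theta+\eta)$, and let $\mathcal Q_N$ act on $\eta$. Define

$$\begin{aligned}\mathcal E(\theta)&=\mathcal Q_N\big[F_h(d)\,q(\theta+\eta)\big]-\int E(d)\,q(\theta+\eta)\,d\eta+\frac{i\,q(\theta)}N\operatorname{Im}F_h(0),\\ \mathcal V(\theta)&=\frac{h^2}2\,\mathcal Q_N\big[q(\theta+\eta)\operatorname{Re}D^2F_h(d):\mathsf C_\eta(\theta)\big].\end{aligned}$$

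The matrix $\mathsf C_\eta$ is given as follows. Let $(\pi_0,\dots,\pi_3)=(-1,3,-3,1)$ and $\pi_k=0$ otherwise. For $\eta=\theta_l$ with $0<|l|\le3$, we put $\mathsf C_\eta(\theta)=\sum_k(\pi_k-\pi_{k-l})^2\mathsf C(\theta+\theta_k)$. For all other $\eta$, we put $\mathsf C_\eta(\theta)=\sum_k\pi_k^2\big(\mathsf C(\theta+\theta_k)+\mathsf C(\theta+\eta+\theta_k)\big)$.

For integer $N$, the matrix $\mathsf C_{\theta_l}(\theta_j)$ is the covariance of $z_j-z_{j+l}$. Up to errors $O(h^3)$, Lemma 5.1 then gives

$$\begin{gathered}v(Y_j)=w(Y_j)+\operatorname{Im}\mathcal E(\theta_j),\qquad\mathbb E\,\Pi_j(\mu^0)=\mathcal V(\theta_j),\\ U_h(Y_j)-\sum_lP_h(Y_j,Y_l)\mu_l^0=u(Y_j)-\frac{\gamma_h}h\mu_j^0-\operatorname{Re}\mathcal E(\theta_j).\end{gathered}\tag{5.2}$$

We therefore look for an approximate fixed point of

$$\mathcal F(e,N,t)=\Big(\vartheta\zeta+\delta h^2+\operatorname{Im}\mathcal E\circ T^{-1},\ \ (\operatorname{Re}\mathcal E+\mathcal V)\circ T^{-1}\Big).$$

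By Lemmas 4.1 and 4.2, $\mathcal F$ is a $C^1$ map from a neighbourhood of $0$ in $C^{k+k_0}$ into $C^k$, with an absolute loss $k_0$.

The functions $E(d)$ and $\operatorname{Im}E(d)$ have orders $-1$ and $1$. Differentiating in $\theta$ or varying $\Phi$ preserves these orders, since each derivative of the kernel comes with a factor $O(|\eta|)$. So Lemma 5.1 applies to these terms and to their variations.

The terms containing $D_h$, $\operatorname{Im}F_h(0)$ or $\mathcal V$ are $O(h^{3/2})$ by direct summation and Lemma 3.3. Their derivatives in $N$ are $O(h^2)$, because a lattice point $\eta$ moves with speed at most $|\theta_1||\eta|$. Consequently, in these spaces,

$$\begin{gathered}\mathcal F=O(h^{1/2}),\qquad D_e\mathcal F=O(h^{1/2}),\qquad\mathcal F_1=\vartheta\zeta+O(h^{3/2}),\\ \partial_t\mathcal F=(g_0\ell\zeta,0)+O(h^{1/2}),\qquad\partial_N\mathcal F=\big(O(h^2),O(h)\big).\end{gathered}$$

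Since $\|q\|_{C^{10}}\le C\kappa$, we have more precisely $\|\partial_N\mathcal F_2\|_\infty\le C\kappa/N+O(h^2)\le Ch$.

Start from $0$, apply $\mathcal F(\cdot,N,t)$ five times, and call the result $e=e(N,t)$. Each step gains a factor $O(h^{1/2})$, so

$$\|e-\mathcal F(e,N,t)\|_\infty=O(h^3),\qquad\|e_1\|_{C^2}\le C_0|t|+O(h^{3/2}).\tag{5.3}$$

The chain rule gives $\partial_Ne_1=O(h^{3/2})$ in $C^{10}$ and $\|\partial_Ne_2\|_\infty\le Ch$. It also shows that $\partial_te$ is arbitrarily small in $C^{10}$ if $\mathcal O$ and $h$ are small, because then $\zeta$ is small.

*Step (3): Choice of $N$ and $t$.* Let

$$\mathcal I(N,t)=(\mathcal I_0,\mathcal I')=\int\varrho\,(1,\Phi_\zeta)\,d\theta\in\mathbb R\times\mathbb R^3.$$

By Step (2), $|\partial_N\mathcal I_0|\le C\kappa h+O(h^{3/2})\le h$. As $\mathcal I_0$ is close to $\lambda$, the equation $\mathcal I_0(N,0)=Nh$ has a real solution. Let $N$ be its integer part. Then there is $k^*\in\mathbb L$ with

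$$|\mathcal I(N,0)-(Nh,h^2k^*)|\le3h.$$

As $\mathcal O$ shrinks and $h\to0$, the matrix $\partial_t\mathcal I$ tends uniformly to the matrix $\mathsf M$ obtained at the reference point with $e=0$. To compute $\mathsf M$, solve (4.2) with right hand side $(0,\vartheta)$. The solution $(\dot\sigma,\kappa\dot\zeta)$ differs from $(0,t\cdot\ell)$ by at most $C_0\varsigma|t|$. By (4.1) and Lemma 4.1, the variation of $u\circ\Phi_\zeta$ differs from $\beta g_0\dot\zeta$ by at most $C_0|t|/\kappa$. Inserting this into the definition of $\varrho$ gives

$$\Big|\frac\kappa\lambda\mathsf M+\frac\beta{1-\kappa}\int\ell\ell^T\,d\theta\Big|\le C_0(1+\beta\varsigma).$$

The Gram matrix $\int\ell\ell^T$ is positive definite, since $\Sigma_0$ lies in no plane. For small $\varsigma$ and large $\beta$, we obtain $|\mathsf M^{-1}|\le C_0/(\varsigma\beta)\le\varepsilon/(8Q)$. The contraction principle now provides $t$ with

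$$|t|\le\varepsilon h/Q,\qquad\mathcal I(N,t)=(Nh,h^2k^*).$$

In particular, (5.1) holds, and $\sum_jY_j=N\int\Phi+O(h^2)=hk^*+O(h^2)$. At the end of the proof we translate $\Phi$ by a vector of length $O(h^3)$ to make the last relation exact. This does not affect (ii)–(iv), because the singular part of $G_h$ is translation invariant. The convergence in (i) follows from Lemmas 3.3(i) and 4.2.

*Step (4): Proof of (ii) and (iii).* Equations (5.1)–(5.3) give (iii) and the value of $v(Y_j)$.

The function $\nabla\operatorname{Im}E(d)\,q(\theta+\eta)$ is the sum of an odd function of $\eta$ and a function of order $1$. The odd part contributes neither to the lattice sum nor to the integral. Lemmas 5.1 and 3.3, together with $\nabla F_h(0)=0$, therefore yield

$$\nabla v(Y_j)=\nabla w(Y_j)+O(h^{3/2}),\qquad D^2v_j(Y_j)=D^2w(Y_j)+O(h^{1/2}).$$

On $\Sigma_\zeta$ we have $\nabla\tilde w=0$ and $D^2\tilde w\ge0$. Since $w=\tilde w+\vartheta s-e_1$, (5.3) completes the proof of (ii).

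*Step (5): Proof of (iv).* By Lemma 3.3, $v=w+\mathcal R+O(h^2)$, where

$$\mathcal R(x)=\sum_l\operatorname{Im}E(x-Y_l)\mu_l^0-\int\operatorname{Im}E(x-\Phi)\,q\,d\theta.$$

Let $x'=\Phi(\theta)$ be a point of $\Sigma_\zeta$ nearest to $x$. For $x''$ on the segment $[x',x]$ we have $|x''-\Phi(\theta+\eta)|\ge c|\eta|$. The integrand of $\nabla\mathcal R(x'')$ thus has order $0$, and $\nabla\mathcal R(x'')=O(h)$. The quadratic growth of $\tilde w$ and Young's inequality give

$$v(x)\ge v(x')+c|x-x'|^2-O(h^2).\tag{5.4}$$

By (5.3), $w(x')=-\operatorname{Im}\mathcal E(\theta)+O(h^2)$. With $\phi(\eta)=\operatorname{Im}E(d(\theta,\eta))\,q(\theta+\eta)$, this means

$$v(x')=\frac1N\sum_l\big(\phi(\theta_l-\theta)-\phi(\theta_l)\big)+O(h^2).$$

The function $\phi$ differs from $\phi_1(\eta)=q(\theta)\chi(\eta)|D\Phi(\theta)\eta|/8\pi$ by a function of order $2$, which contributes $O(h^2)$. Away from the origin, the Fourier transform of $|\eta|$ in $\mathbb R^2$ is a negative multiple of $|k|^{-3}$. Hence $\hat\phi_1(k)\le-c|k|^{-3}$ for large $|k|$, and Poisson summation gives

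$$v(x')\ge c\sum_{k\in\Lambda_N^*\setminus\{0\}}\frac{1-\cos2\pi k\cdot\theta}{|k|^3}-O(h^2)\ge\frac cm\operatorname{dist}(\theta,\Lambda_N)^2-O(h^2).$$

For the last inequality, keep only the two vectors of a reduced basis of $\Lambda_N^*$. Both have length comparable to $m$. Together with (5.4), this proves (iv). □

**5.2. Rounding to the mesh.** The operator $\partial$ is a bijection on sequences with sum zero. By Proposition 5.3(i), we can therefore write $Y/h=\mathsf k+\partial^3\mathsf b$ with $\mathsf k_j\in\mathbb L$ and $\mathsf b_j\in\mathbb R^3$. Choose independent vectors $\mathsf a_j\in\mathbb L-\mathsf b_j$ according to Lemma 5.2. Then

$$X_j:=Y_j+hz_j,\qquad z=\partial^3\mathsf a,$$

are distinct mesh nodes, and $|z_j|\le8Q$.

For small $\mathcal O$ and $h$, the first two bounds in (4.1) hold for $W_h,U_h$ within distance $O(h)$ of the $Y_j$. We also use repeatedly that, for $x\in\mathcal N$,

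$$\frac1N\sum_l\big(|x-Y_l|+m^{-1}\big)^{-p}\le\begin{cases}C,&p=1,\\ C\log m,&p=2,\\ Cm^{p-2},&p\ge3.\end{cases}\tag{5.5}$$

We first move the points and keep the weights.

**Lemma 5.4.** *For every outcome, the function $v^X=W_h+\sum_lH_h(\cdot,X_l)\mu_l^0$ satisfies*

$$|v^X(X_j)+\delta h^2|\le(C_0\varepsilon+C\kappa)h^2,\qquad v^X=v+O(h^2)\ \text{ in }\mathcal N.$$

*Proof.* Fix $j$ and put $\mathsf f_l=\mu_l^0\nabla_2H_h(Y_j,Y_l)$, where $\nabla_2$ acts on the second argument. Taylor expansion and summation by parts give

$$v^X(X_j)-v(Y_j)=hz_j\cdot\nabla v(Y_j)+h\sum_l\mathsf a_l\cdot((\partial^*)^3\mathsf f)_l+\text{remainder}.$$

The remainder is at most $C\kappa h^2$ by (4.1), Lemma 3.3 and (5.5). The first term is at most $C_0\varepsilon h^2$ by Proposition 5.3(ii).

If the cyclic distance $|l-j|$ exceeds $A$, then $|((\partial^*)^3\mathsf f)_l|\le C_0h|\theta_1|^3|\theta_l-\theta_j|^{-3}$. We sum this bound row by row. The row through $\theta_j$ contributes $C_0hA^{-2}$, and the $k$-th neighbouring row contributes $C_0h(kA)^{-2}$. These indices thus account for at most $C_0QA^{-2}h^2\le C_0\varepsilon h^2$.

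For $|l-j|\le A+3$, Lemma 3.3 gives

$$\mathsf f_l=\mu_j^0\Big(\frac{\operatorname{sgn}(l-j)}{8\pi}\,\tilde\tau+\nabla_2\operatorname{Im}R_h(Y_j,Y_j)\Big)+o(h),$$

where $\tilde\tau$ is the direction of $\partial_{\theta'}\Phi(\theta_j)$. Taking differences removes the constant term. Moreover, $|\mathsf a_l\cdot\tilde\tau|\le2\varepsilon$ for small $\mathcal O$ and $h$. These indices therefore contribute at most $C_0\varepsilon h^2$ as well. This proves the first claim.

For the second claim, expand $H_h(x,X_l)$ in the second argument only. The third differences are $O\big(hm^{-3}(|x-Y_l|+m^{-1})^{-3}\big)$, and the remainder is $O\big(h^3\sum_l(|x-Y_l|+h)^{-1}\big)$. By (5.5), with the nearest point treated separately, both contributions are $O(h^2)$. □

Next we correct the weights so that the control vanishes at the $X_j$. Let $\mathbf P_X=(P_h(X_j,X_l))_{j,l}$, and define $\mathbf P_Y$ and $\mathbf H_X$ analogously. By Lemma 3.3 and (5.5),

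$$\Big\|\frac h{\gamma_h}\mathbf P_X-I\Big\|_\infty\le C\kappa,\qquad\|\mathbf H_X\|_\infty\le CN.\tag{5.6}$$

Hence $\mu^1:=\mathbf P_X^{-1}(U_h(X_j))_j$ is well defined.

**Lemma 5.5.** *For every outcome, $\|\mu^1-\mu^0\|_\infty\le Ch^2$. With probability at least $1/2$,*

$$\Big|\sum_lH_h(x,X_l)(\mu_l^1-\mu_l^0)\Big|\le C\kappa h^2\qquad\text{for all nodes }x\in\mathcal N.\tag{5.7}$$

*Proof. Step (1): Expansion of $\mathbf P_X$.* Besides the maximum norm, we use the norms

$$\|\omega\|_L=\|\omega\|_\infty+\max_{j\ne l}\frac{|\omega_j-\omega_l|}{|\theta_j-\theta_l|},\qquad\|\omega\|_*^2=\frac1N\sum_j\sum_{p=0}^2m^{2p}|(\partial^p\omega)_j|^2.$$

Let $\|\omega\|_L\le Ch$. Taylor expansion gives

$$\big((\mathbf P_X-\mathbf P_Y)\omega\big)_j=hL_j(\omega)+\Pi_j(\omega)+\text{remainder},$$

where

$$L_j(\omega)=\sum_l\big(\nabla_1P_h(Y_j,Y_l)\cdot z_j+\nabla_2P_h(Y_j,Y_l)\cdot z_l\big)\omega_l.$$

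By (5.5), $\Pi_j(\omega)=O(h^{3/2})$, and the remainder is at most $Ch^3N(1+hm^2)\le C\kappa h^2$.

We claim that $|L_j(\omega)|\le C\kappa$. In the coefficient of $z_j$, pair the indices $j\pm l$. Since $\nabla F_h$ is odd and $|Y_{j+l}+Y_{j-l}-2Y_j|\le C|\theta_l|^2$, each pair is at most $Ch/|\theta_l|$. In the other sum, we sum by parts once. The resulting differences are at most $Chm^{-1}(|Y_j-Y_l|+m^{-1})^{-3}$. In both cases (5.5) gives the bound $CNh\le C\kappa$. Thus

$$\|(\mathbf P_X-\mathbf P_Y)\omega\|_\infty\le Ch\qquad\text{if }\|\omega\|_L\le Ch.\tag{5.8}$$

By Proposition 5.3(iii), the residual $r=\mathbf P_X(\mu^1-\mu^0)$ splits as $r=r^1-r^2+r^3$, with

$$r_j^1=h\big(\nabla U_h(Y_j)\cdot z_j-L_j(\mu^0)\big),\qquad r_j^2=\Pi_j(\mu^0)-\mathbb E\,\Pi_j(\mu^0),\qquad\|r^3\|_\infty\le Ch^2.$$

In particular $\|r\|_\infty\le Ch$, which proves the first assertion.

*Step (2): Deterministic dual weights.* Let $\omega^x=\mathbf P_Y^{-1}(H_h(x,Y_l))_l$. We can write

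$$(\mathbf P_Y\omega)_j=\frac{\gamma_h}h\omega_j+\sum_lp_l(\theta_j)\,\omega_{j+l},\qquad\|p_0\|_{C^2}\le C,\quad\|p_l\|_{C^2}\le\frac C{|\theta_l|}\quad(l\ne0).$$

All three norms are shift invariant, and multiplication by $p(\theta_j)$ has norm at most $C\|p\|_{C^2}$ in each of them. A Neumann series therefore gives $\|\mathbf P_Y^{-1}\|\le Ch$ in all three. With Lemma 3.3 and (5.5), we obtain

$$\|\omega^x\|_L\le Ch,\qquad\|\omega^x-\omega^{x'}\|_\infty\le Ch|x-x'|,\qquad\|\omega^x\|_*=O(h\log m).\tag{5.9}$$

Since $\mathbf P_X$ is symmetric, the sum in (5.7) equals

$$\omega^x\cdot r+\big((H_h(x,X_l))_l-\mathbf P_X\omega^x\big)\cdot(\mu^1-\mu^0).$$

By (5.8), the second term is at most $CN\cdot h\cdot h^2\le C\kappa h^2$. The same bound holds for $\omega^x\cdot r^3$.

*Step (3): The linear term.* We have $\omega^x\cdot r^1=h\sum_jz_j\cdot\mathsf f_j$ with the deterministic vectors

$$\mathsf f_j=\omega_j^x\nabla U_h(Y_j)-\omega_j^x\sum_l\nabla_1P_h(Y_j,Y_l)\mu_l^0-\mu_j^0\sum_l\nabla_2P_h(Y_l,Y_j)\omega_l^x.$$

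As in Step (2), this is a sum of shifts of $\omega^x$ multiplied by smooth functions. For $l\neq0$, the coefficient of the $l$-th shift has $C^2$ norm $O(h|\theta_l|^{-2})$, and for $l=0$ it has norm $O(\log m)$. So $\|\mathsf f\|_*=O(h\log^2m)$, and

$$\sum_j|((\partial^*)^3\mathsf f)_j|^2\le\frac4N\|\mathsf f\|_*^2=O(h^3\log^4m).$$

Summation by parts gives $[\omega^x\cdot r^1]=O(h^{5/2}\log^2m)$. There are $O(h^{-3})$ nodes. By Lemma 2.2, with probability $1-o(1)$ we therefore have $|\omega^x\cdot r^1|\le\kappa h^2$ at all nodes in $\mathcal N$.

*Step (4): The quadratic term.* Let $\|\omega\|_\infty\le h$. Changing one $\mathsf a_l$ changes four of the $z_j$. By (5.5), it changes $\omega\cdot r^2$ by at most $Ch^4m^3$. Hence

$$[\omega\cdot r^2]\le Ch^4m^4\le C\kappa^2h^2.$$

Lemma 2.2 and (5.9) give $\mathbb E\sup_x|\omega^x\cdot r^2|\le C\kappa^2h^2$. By Markov's inequality, the supremum is at most four times this bound with probability at least $3/4$. This proves (5.7). □

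## 6 Convergence to the non-stationary point

The preceding constructions combine to give the main result.

**Theorem 6.1.** *Let Assumptions 2.1 and 3.1 hold. There is a nonempty open set $\mathcal O\subset C^\infty(\bar\Omega)$ with the following property. For every $y_d\in\mathcal O$ there are $c,h_0>0$, a control $\bar u$, and, for each $h<h_0$, a set $\mathcal U_h$ of at least $\exp(c/h)$ local solutions of $(\mathrm P_h)$ such that:*

*(i) Every $u_h\in\mathcal U_h$ satisfies strict complementarity. Moreover, $f_h(u)\ge f_h(u_h)+\frac\nu2\|u-u_h\|^2_{L^2(\Omega)}$ in a neighbourhood of $u_h$, which depends on $h$.*

*(ii) As $h\to0$,*
$$\sup_{u_h\in\mathcal U_h}\big(\|u_h-\bar u\|_{L^2(\Omega)}+\|S_h(u_h)-S(\bar u)\|_{H^1(\Omega)}\big)\to0.$$

*(iii) $f'(\bar u;v)<0$ for every nonzero $v\ge0$ in $L^2(\Omega)$. In particular, $\bar u$ is neither a local solution of (P) nor strongly or Bouligand stationary.*

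*Proof.* Let $\bar u$ be given by (4.3). Then (iii) is Corollary 4.3. Fix an outcome for which (5.7) holds. We verify the hypotheses of Lemma 3.2.

*Step (1): The slack is positive.* Put $w^1=(W_h(X_j))_j+\mathbf H_X\mu^1$. By Lemmas 5.4 and 5.5 and the order (2.1),

$$|w_j^1+\delta h^2|\le(C_0\varepsilon+C\kappa)h^2\le\delta h^2/4.$$

According to (3.3), the conditions $y_h-\psi=u_h=0$ at all $X_j$ are equivalent to

$$\big(\mathbf P_X+\mathbf H_X\mathbf P_X^{-1}\mathbf H_X\big)\xi=-w^1,\qquad\mu=\mu^1+\mathbf P_X^{-1}\mathbf H_X\xi.$$

By (5.6), the matrix on the left differs from $(\gamma_h/h)I$ by at most $C\kappa/h$ in the maximum norm. The system therefore has a unique solution, and

$$\frac{\delta h^3}{2\gamma}\le\xi_j\le\frac{2\delta h^3}\gamma,\qquad\|\mu-\mu^1\|_\infty\le Ch^3.\tag{6.1}$$

Define $y_h,u_h$ by (3.2). Let $w_h$ be the smooth function on $B'$ given by the first right hand side in (3.3). It agrees with $y_h-\psi$ at the nodes.

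*Step (2): Convergence.* By Proposition 5.3(i), Lemma 5.5 and (6.1), the measures $\sum_j(\xi_j-i\mu_j)\delta_{X_j}$ converge weakly to $-i\bar\mu$.

The Galerkin solution operators of $-\Delta+i$, regarded as maps from $L^2(\Omega)$ to $C(\bar\Omega)$, converge in norm to the continuous solution operator, which is compact. By duality, $y_h+iu_h\to\bar y+i\bar u$ in $L^2(\Omega)$.

Further, $y_h$ is the Galerkin solution of the Poisson problem with right hand side $u_h+\mathcal M^{-1}\xi$, and $\|\mathcal M^{-1}\xi\|_{L^2}=O(h)$. So $y_h\to\bar y$ in $H^1(\Omega)$ and uniformly. This holds for every choice of admissible outcomes, and hence uniformly over them. In particular, $y_h>\psi$ at all nodes outside $\mathcal N'$.

*Step (3): Nodes away from the $X_j$.* Let $x\in\mathcal N'$ be a node at distance at least $h^{2/3}$ from all $X_j$. Lemma 5.4, (5.7) and (6.1) give $w_h(x)=v(x)+O(h^2)$. By Proposition 5.3(iv),

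$$w_h(x)\ge ch^{11/6}-O(h^2)>0.$$

*Step (4): Nodes near $X_j$.* Put

$$\hat w_j=w_h-\mu_j\operatorname{Im}F_h(\cdot-X_j)-\xi_jP_h(\cdot,X_j).$$

We compare $\hat w_j$ with $v_j$. The points have moved by at most $Ch$, the weights have changed by at most $Ch^2$, and $\xi=O(h^3)$. Lemma 3.3, (4.1) and (5.5) therefore give

$$|\nabla\hat w_j(X_j)-\nabla v_j(Y_j)|\le C\kappa h,\qquad D^2\hat w_j(x)=D^2v_j(Y_j)+O(h^{2/3}\log m)\quad\text{for }|x-X_j|\le h^{2/3}.$$

Let $x$ be a node with $0<r:=|x-X_j|\le h^{2/3}$. We have $w_h(X_j)=0$, $\mu_j\ge c_0h$ and $\nabla v_j(Y_j)=\nabla v(Y_j)$. Lemma 3.3(iv), Proposition 5.3(ii) and (6.1) yield

$$w_h(x)\ge c_0hr-C_0\delta h^2-(C_0\varepsilon+C\kappa)hr-O(h^{1/2})r^2.$$

Here $r\ge c_0h$ and $h^{1/2}r=o(h)$. The right hand side is thus positive by the choice of $\delta$, $\varepsilon$ and $\kappa$. Lemma 3.2 now gives (i), and Step (2) gives (ii).

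*Step (5): Counting.* Each outcome has probability at most $2^{-N}$, so at least $2^{N-1}$ outcomes satisfy (5.7). The set $\{X_j\}$ determines $z$, because the distances between the $Y_j$ are much larger than $h$. In turn, $z$ determines $\mathsf a$ up to a constant sequence, for which there are at most $C$ possibilities. We obtain at least $2^N/C\ge\exp(c/h)$ different active sets, and hence as many local solutions. □

**Remark 6.2.** At $\bar u$, the slack vanishes and the contact set is $\Sigma$. There the adjoint state $p=-\nu\bar u$ is negative and the multiplier $\bar\mu$ is positive. Both sign conditions of strong stationarity are reversed, while the product condition $p\bar\mu\le0$ of C-stationarity holds. The system (3.1) does not detect this, because a slack of order $h^3$ is enough to switch off its last line.

**Remark 6.3.** By (ii) and (iii), the radius of optimality of the $u_h$ must tend to zero. We do not estimate $h_0$, and we do not claim that a particular algorithm finds these solutions. The proof uses three dimensions essentially, and the planar case remains open.

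## 7 Strictly subharmonic obstacles

Christof and Wachsmuth [2019] showed that, for a subharmonic obstacle, (P) is equivalent to a convex problem and has a unique solution. Indeed, $-\Delta S(u)$ produces the same state as $u$. It differs from $u$ only on the contact set, where $u\le-\Delta S(u)=g\le0$. So (P) amounts to minimizing the strictly convex function $J(y,-\Delta y)$ over $K\cap H^2(\Omega)$. The next result is a discrete counterpart.

**Proposition 7.1.** *Let Assumption 2.1 hold, let $\Delta\psi>0$ in $\Omega$, and suppose that $a(\varphi_x,\varphi_{x'})\le0$ for all distinct nodes $x,x'$, including boundary nodes. Then every $L^2$-bounded sequence of local solutions of $(\mathrm P_h)$ with $h\to0$ converges in $L^2(\Omega)$ to the solution of (P).*

*Proof.* By (3.1), $\mu\cdot u_h\ge0$. Testing the second equation with $u_h$ therefore bounds $u_h$ in $H^1(\Omega)$, as in [Meyer and Thoma, 2013, Lemma 5.6]. Along a subsequence, $u_h\rightharpoonup\bar u$ in $H^1(\Omega)$. The $O(h)$ energy estimate of Falk [1974] and an inverse inequality show that $y_h\to\bar y=S(\bar u)$ in $H^1(\Omega)$ and uniformly.

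Let $\bar\xi$ be the slack of $\bar u$. Passing to the limit in $\xi\cdot u_h=0$ gives $\int\bar\xi\bar u=0$. Where $\bar\xi>0$ we have $\bar u=g-\bar\xi<0$. Hence $\bar\xi=0$.

By uniform convergence, $\bar\mu:=\Delta\bar u+y_d-\bar y\in H^{-1}(\Omega)$ is supported in the compact set $\mathcal C=\{\bar y=\psi\}$. Quasi-every point $x\in\mathcal C$ is a Lebesgue point of $\bar u$. At such a point, the mean of $\bar y-\psi\ge0$ over the sphere of radius $r$ is $r^2(g-\bar u)(x)/6+o(r^2)$. Thus $\bar u\le g\le-2c$ quasi-everywhere on $\mathcal C$. We may choose $c>0$ such that $\{\bar u=-c\}$ is a null set.

Let $v_h$ be the nodal interpolant of $\min(u_h,-c)$. At nodes with $u_h<-c$, (3.1) gives $\mu\le0$. The sign of the stiffness entries then implies

$$a(v_h,\varphi_x)\ge\mathbf 1_{\{u_h(x)<-c\}}\int_\Omega(y_d-y_h)\varphi_x$$

at every interior node. In the limit, $-\Delta\min(\bar u,-c)\ge\mathbf 1_{\{\bar u<-c\}}(y_d-\bar y)$.

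Let $0\le\phi\in C_c^\infty(\Omega)$, and let $\chi\ge0$ be smooth with $\chi=1$ on $(-\infty,-2c]$ and $\chi=0$ on $[-c,\infty)$. Testing with $\phi\chi(\bar u)$ gives $\langle\bar\mu,\phi\chi(\bar u)\rangle\le0$. The function $\phi(1-\chi(\bar u))$ vanishes quasi-everywhere on $\mathcal C$. It therefore lies in $H_0^1(\Omega\setminus\mathcal C)$ by [Adams and Hedberg, 1996, Theorem 9.1.3], and $\bar\mu$ annihilates it. Hence $\bar\mu\le0$.

The derivative of $J(y,-\Delta y)$ at $\bar y$ in a feasible direction $y-\bar y$ is $-\langle\bar\mu,y-\bar y\rangle\ge0$. So $\bar u$ is the unique solution of (P), and the whole sequence converges. □

## A The discrete Green's function

*Proof of Lemma 3.3.* On the lattice $h\mathbb L$ we have $\mathcal Le^{ik\cdot x}=h^3\mathsf l_h(k)e^{ik\cdot x}$, where

$$\mathsf l_h(k)=h^{-2}\hat a(hk)+i\hat m(hk).$$

The functions $\hat a$ and $\hat m$ are the Dirichlet energy and the squared $L^2$ norm, per cell, of the interpolant of $e^{ik\cdot x}$ on $\mathcal T$. They are real even trigonometric polynomials. We have $\hat m>0$, $\hat m(0)=1$, $\hat a>0$ outside $2\pi\mathbb L^*$, and $\hat a(k)=|k|^2+O(|k|^4)$.

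Choose an even function $0\le\chi\in C_c^\infty(\mathbb R^3)$ that equals one near $0$ and whose translates by $2\pi\mathbb L^*$ sum to one. Then

$$E_h(x)=(2\pi)^{-3}\int\frac{\chi(hk)}{\mathsf l_h(k)}\,e^{ik\cdot x}\,dk$$

is smooth and even, and its restriction to $h\mathbb L$ is a fundamental solution of $\mathcal L$. Put $F_h=E_h+\sinh(\sqrt i|x|)/(4\pi|x|)$. The Fourier transform of $D_h$ is then

$$\hat D_h(k)=\frac{\chi(hk)}{\mathsf l_h(k)}-\frac1{|k|^2+i}.$$

For small $|hk|$ we use the expansions of $\hat a$ and $\hat m$. Elsewhere we estimate the two terms separately. This gives

$$|\partial^\alpha\hat D_h|\le C_0h^2(1+|k|)^{-|\alpha|},\qquad|\partial^\alpha\operatorname{Im}\hat D_h|\le C_0h^2(1+|k|)^{-2-|\alpha|}.$$

The kernel estimates for symbols of orders $0$ and $-2$ (see [Stein, 1993, Chapter VI]) yield the bounds on $D_h$. They also yield the bounds on $F_h$ for $|x|\ge h$.

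Since in addition $|\operatorname{Im}\hat D_h|\le C_0(1+|k|)^{-4}$, we have $|\operatorname{Im}D_h|\le C_0h$. The remaining bounds for $|x|\le h$ follow by differentiating under the integral, using $\nabla F_h(0)=0$ for the first derivative of $\operatorname{Im}F_h$. Dominated convergence gives $\gamma_h\to(2\pi)^{-3}\int\chi/\hat a>0$. This proves (ii) and (iii).

For (iv), note that

$$\operatorname{Im}\big(E_h(x)-E_h(0)\big)=(2\pi)^{-3}\int\chi(hk)\,\frac{\hat m(hk)(1-\cos k\cdot x)}{|\mathsf l_h(k)|^2}\,dk$$

has a nonnegative integrand. The shell $c_0\le|k||x|\le2c_0$ alone contributes a positive multiple of $|x|$. The smooth even function $F_h-E_h$ changes by at most $C_0|x|^2$.

It remains to prove (i). Let $\phi\in C_c^\infty(B)$ equal one near $\bar B'$. For a complex-valued $v_h\in V_h^0$ and nodes $x\in B'$,

$$v_h(x)=\sum_yE_h(x-y)\big(\phi\mathcal Lv_h+[\mathcal L,\phi]v_h\big)(y).\tag{A.1}$$

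The right hand side defines an extension to all $x\in\bar B'$.

The commutator is supported away from $\bar B'$. By the symmetry of the stencil, its $\ell^1$ norm is at most $C_0\|v_h\|_{H^1}$. Suppose that $h^{-3}\phi\mathcal Lv_h$ consists of nodal values of functions bounded in $C_c^\infty(B)$. By Poisson summation, the Fourier transform of the first part of (A.1) then decays rapidly, uniformly in $h$. So if the $v_h$ are bounded in $H^1(\Omega)$, their extensions are bounded in $C^\infty(\bar B')$. If the $v_h$ also converge in $L^2(\Omega)$, the extensions converge in $C^\infty(\bar B')$.

This applies to $v_h=i\mathcal L^{-1}b_d$ and settles the claim for $W_h$ and $U_h$. For a node $x'\in B'$ we have

$$G_h(\cdot,x')-\phi E_h(\cdot-x')=-\mathcal L^{-1}[\mathcal L,\phi]E_h(\cdot-x').$$

The right hand side makes sense for every $x'\in\bar B'$. By (iii), the functions $h^{-3}[\mathcal L,\phi]E_h(\cdot-x')$ converge in $C^\infty$ in both variables. We apply the preceding argument to the right hand side and to its derivatives in $x'$. Subtracting the fixed smooth function $F_h-E_h$ gives $R_h$ and its convergence. □

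## B Lattice sums

*Proof of Lemma 5.1.* The dual lattice $\Lambda_N^*$ is a rotated copy of $N\Lambda_N$, so its minimal distance is at least $m/C$. For a compactly supported $\phi$ and $k\ge3$, Poisson summation gives

$$\Big|\frac1N\sum_{\eta\in\Lambda_N}\phi(\eta-\theta)-\int\phi\Big|\le Cm^{-k}\|D^k\phi\|_{L^1}.\tag{B.1}$$

For integer $N$, the same estimate holds on $\mathbb T^2$. With $k=6$, this gives the claims with error $O(h^3)$.

Now let $\phi$ have order $p$, and split it by a smooth cutoff at radius $1/m$. Both the sum and the integral of the inner part are at most $C\|\phi\|m^{-2-p}$. For $p=-1$, this uses that the lattice is not shifted and that the origin is omitted. For the outer part, (B.1) with $k=5$ gives the same bound.

A point $\eta\in\Lambda_N$ satisfies $d\eta/dN=-\eta''\theta_1$. Therefore

$$\partial_N\mathcal Q_N\phi=-\frac1N\sum_{\eta\in\Lambda_N\setminus\{0\}}\operatorname{div}\big(\chi\phi\,\eta''\theta_1\big)(\eta).$$

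The summand has integral zero. It satisfies the bounds of order $p$ for five derivatives, with constant $C\|\phi\|/m$. The preceding argument applies again. □

*Proof of Lemma 5.2.* Let $\mathsf S=\varepsilon\tau\tau^T+Q(I-\tau\tau^T)$, and let $n_0$ be the unit vector along the axis of $\Sigma_0$. Since $\tau\perp n_0$, every nonzero $k\in\mathbb L^*$ satisfies

$$|\mathsf Sk|\ge\max\big(\varepsilon|k|,\,Q|k\cdot n_0|\big).$$

By the choice of the axis, the right hand side tends to infinity as $Q\to\infty$. Poisson summation and dominated convergence give, for $\phi\in C_c^\infty(\mathbb R^3)$,

$$\frac1{\det\mathsf S}\sum_{\mathsf a\in\mathbb L-\mathsf b}\phi(\mathsf S^{-1}\mathsf a)\to\int\phi\qquad(Q\to\infty),\tag{B.2}$$

uniformly in $\theta$ and $\mathsf b$.

Fix a smooth radial probability density $\phi$ supported in the unit ball. Give $\mathsf a\in\mathbb L-\mathsf b$ the weight $(\phi\,p)(\mathsf S^{-1}\mathsf a)/\det\mathsf S$, where $p$ is a polynomial of degree at most two. We require the moments of $\mathsf S^{-1}\mathsf a$ up to order two to equal those of $\phi$.

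This is a linear system for $p$. By (B.2), its matrix tends to a positive definite Gram matrix, and its solution tends to $p=1$. For large $Q$ the weights are therefore nonnegative, and they are at most $1/2$ because $\det\mathsf S\to\infty$. The covariance $\mathsf C$ is a fixed multiple of $\mathsf S^2$. Finally, $|\mathsf S^{-1}\mathsf a|\le1$ gives both bounds on $\mathsf a$. □
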